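# Identifiability and Existence of Non-Central Complex Multivariate Chi-Square and Gamma Distributions

Claude

*Autonomous unpublished manuscript*

The non-central $p$-variate gamma distribution with Hermitian parameter matrices extends the distribution of the diagonal of a non-central complex Wishart matrix. For an irreducible non-singular covariance matrix, all parameters leading to the same distribution are characterized. In contrast to the real case, at least $p-1$ real parameters of the non-centrality matrix have no influence on the distribution, and even its rank need not be determined. For $p\ge3$ and non-centrality matrices of rank at most $r$, the parameters are generically identifiable, up to phases and complex conjugation, if and only if $r\le p-\sqrt p$. The same invariance shows that the distribution exists for every non-centrality matrix and all real shape parameters $\alpha\ge p-\sqrt p$, whereas the corresponding bound for the complex Wishart matrix is $p-1$.

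## 1. Introduction and Notation

Throughout, $p\ge2$, $\mathrm i$ is the imaginary unit, and $e_j$ is the $j$-th unit vector. For matrices, $|A|$ is the determinant, $A^*=\bar A^T$, $[A,B]=AB-BA$ and $\operatorname{etr}A=\exp(\operatorname{tr}A)$. The relations $A>0$ and $A\ge0$ refer to definiteness. The matrices $T=\operatorname{diag}(t_1,\dots,t_p)$ and $H$ are real diagonal, and $\Phi$ is unitary diagonal. A Hermitian $\Sigma=(\sigma_{jk})$ is "irreducible" if the graph of its non-zero entries is connected, and "essentially real" if some $\Phi\Sigma\Phi^*$ is real. All dimensions are real dimensions, and Lt means Laplace transform.

Royen [14] gave integral representations for the $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution, which has the Lt

$$\hat g(t;\alpha,\Sigma,\Delta)=|I+\Sigma T|^{-\alpha}\operatorname{etr}\big(-T(I+\Sigma T)^{-1}\Delta\big).\tag{1.1}$$

In his last section $\Sigma>0$ and $\Delta\ge0$ are Hermitian. If $X$ has $\nu$ independent circular complex Gaussian columns with covariance matrix $\Sigma$, and $EX=M$, then the diagonal of $XX^*$ has this Lt with $\alpha=\nu$ and $\Delta=MM^*$. Royen names the rank of $\Delta$ as one of the two ranks governing the complexity of the distribution. We ask whether this rank, and $\Delta$ itself, are properties of the distribution at all.

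The Lt is unchanged by the "trivial transformations" $(\Sigma,\Delta)\mapsto(\Phi\Sigma\Phi^*,\Phi\Delta\Phi^*)$, possibly followed by conjugation. It is also unchanged by

$$\Delta\mapsto\Delta+\mathrm i[H,\Sigma].\tag{1.2}$$

Theorem 1 in section 3 describes all coincidences for an irreducible $\Sigma>0$, and section 4 contains the main special cases. In section 5 the exact rank bound $p-\sqrt p$ for generic identifiability is derived. In section 6 the invariance (1.2) is used to prove that (1.1) is the Lt of a probability distribution for all $\alpha\ge p-\sqrt p$.

For $\Delta=0$ the identifiability problem asks which matrices have the same principal minors. This was solved for symmetric matrices in [6], for matrices without cuts in [10] and [12], and in general in [5] (see also [1]). The non-central problem is the same question for $\Sigma+\varepsilon\Delta$ with $\varepsilon^2=0$. Its real symmetric case follows from [6] and from the computation of the Fisher information of determinantal processes in [4]. The Hermitian case does not appear to have been treated. From [10] and [5] we borrow the removal of zero entries by a diagonal shift and inversion. Modules were applied to principal minors in [3].

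For real matrices all values $2\alpha\ge p-1$ are admissible with any $\Delta\ge0$ (see [14], and [15] for smaller central values). The complex non-central Wishart matrix exists for $\alpha\ge p-1$, but below this bound only for integer $\alpha$ and restricted ranks of $\Delta$, see [13].

## 2. Some Preliminaries

In sections 2 to 4 we assume $\Sigma,\Sigma'>0$, while $\Delta,\Delta'$ may be any Hermitian matrices. Let $\varepsilon$ be a symbol with $\varepsilon^2=0$ and $\bar\varepsilon=\varepsilon$. A bold letter denotes a quantity $\mathbf z=z+\varepsilon\dot z$ with leading part $z$, and $|\mathbf z|^2=\mathbf z\bar{\mathbf z}$. We have

$$|I+(\Sigma+\varepsilon\Delta)T|=|I+\Sigma T|\,\big(1+\varepsilon\operatorname{tr}(T(I+\Sigma T)^{-1}\Delta)\big).\tag{2.1}$$

We write $(\Sigma,\Delta)\sim(\Sigma',\Delta')$ if $\Sigma+\varepsilon\Delta$ and $\Sigma'+\varepsilon\Delta'$ have equal corresponding principal minors, i.e. the same polynomial (2.1).

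**Lemma 1.** For $\alpha,\alpha'>0$, the functions $\hat g(\cdot\,;\alpha,\Sigma,\Delta)$ and $\hat g(\cdot\,;\alpha',\Sigma',\Delta')$ coincide if and only if $\alpha=\alpha'$ and $(\Sigma,\Delta)\sim(\Sigma',\Delta')$.

**Proof.** Suppose that they coincide. The decay along the first axis gives $\alpha=\alpha'$. Then $|I+\Sigma T|/|I+\Sigma'T|$ has a rational logarithm on every ray from $0$. The derivative of a rational function has no simple poles, so this quotient is identically 1. Hence the traces in (1.1) agree too. The converse is clear from (2.1). □

Since $(I+\mathrm i\varepsilon H)(\Sigma+\varepsilon\Delta)(I+\mathrm i\varepsilon H)^{-1}=\Sigma+\varepsilon(\Delta+\mathrm i[H,\Sigma])$, we obtain (1.2), also for singular $\Sigma$. For irreducible $\Sigma$ the space

$$\mathcal G(\Sigma)=\{\mathrm i[H,\Sigma]\}$$

has dimension $p-1$. Its elements have trace zero.

Exponential tilting gives

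$$\hat g(t+s;\alpha,\Sigma,\Delta)=\hat g(t;\alpha,\Sigma,\Delta)\,\hat g(s;\alpha,\Sigma_T,\Delta_T),\tag{2.2}$$

$$\Sigma_T=(I+\Sigma T)^{-1}\Sigma,\qquad\Delta_T=(I+\Sigma T)^{-1}\Delta(I+T\Sigma)^{-1}.$$

Equivalently, $\Sigma_T+\varepsilon\Delta_T=((\Sigma+\varepsilon\Delta)^{-1}+T)^{-1}$. Tilting preserves the relation $\sim$.

**Definition.** Let $\Sigma$ be irreducible. An index set $S$ is a "cut" if the block $\Sigma_{S,S^c}$ has rank 1. It is a "proper cut" if also $2\le|S|\le p-2$. A partition into cuts $S_1,\dots,S_m$ gives a "factorization"

$$\Sigma=V+WBW^*.\tag{2.3}$$

Here $V$ is the block diagonal part of $\Sigma$. The column $w_a$ of $W$ is supported on $S_a$ and spans the column space of $\Sigma_{S_a,S_a^c}$. The $(m\times m)$-matrix $B$ is Hermitian with zero diagonal.

Let $\Sigma'=V'+W'B'W'^*$ have the same principal minors as $\Sigma$ and be factorized over the same partition, with $\|w_a'\|=\|w_a\|$. For any Hermitian $(m\times m)$-matrix $K$, the following pairs are called "elementary":

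$$(WKW^*,\,W'KW'^*)\ \text{ if }B'=B,\qquad(WKW^*,\,W'\bar KW'^*)\ \text{ if }B'=\bar B.\tag{2.4}$$

Single indices are always cuts. For $m=2$ the phases can be chosen so that $B'=B=\bar B$.

**Lemma 2.** Every elementary pair $(\Delta,\Delta')$ satisfies $(\Sigma,\Delta)\sim(\Sigma',\Delta')$. For small $T\ge0$, a pair $(\Delta,\Delta')$ is elementary for $\Sigma,\Sigma'$ if and only if $(\Delta_T,\Delta_T')$ is elementary for $\Sigma_T,\Sigma_T'$.

**Proof.** Put $W_T=(I+VT)^{-1}W$ and $\Lambda=W^*TW_T=\operatorname{diag}(\lambda_a)$, which is real. From $I+\Sigma T=(I+VT)(I+W_TBW^*T)$ we get $|I+\Sigma T|=|I+VT|\,|I+B\Lambda|$ and

$$(I+\Sigma T)^{-1}W=W_T(I+B\Lambda)^{-1},\qquad\Sigma_T=(I+VT)^{-1}V+W_T(I+B\Lambda)^{-1}BW_T^*.\tag{2.5}$$

For the partition $(S_a,S_a^c)$ the factor $|I+B\Lambda|$ has the form $1-|b_{12}|^2\lambda_1\lambda_2$, where $\lambda_1$ and $\lambda_2$ depend on disjoint sets of variables. Hence the principal minors determine each $\lambda_a$ up to a constant factor.

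The sum $\sum_j\partial\lambda_a/\partial t_j$ is the squared length of the $a$-th column of $W_T$. Evaluation at $T=0$ therefore gives $\Lambda'=\Lambda$, and corresponding columns of $W_T$ and $W_T'$ have equal lengths.

The first assertion now follows from

$$\operatorname{tr}(T(I+\Sigma T)^{-1}WKW^*)=\operatorname{tr}(\Lambda(I+B\Lambda)^{-1}K),$$

because this number is real. The second one follows from (2.5), applied with $T$ and, starting from $\Sigma_T$, with $-T$. □

## 3. All Parameters Leading to the Same Distribution

**Theorem 1.** Let $\Sigma>0$ be irreducible, $\Sigma'>0$ and $\alpha,\alpha'>0$. Then $\hat g(\cdot\,;\alpha,\Sigma,\Delta)=\hat g(\cdot\,;\alpha',\Sigma',\Delta')$ if and only if $\alpha=\alpha'$, the matrices $\Sigma$ and $\Sigma'$ have the same principal minors, and $(\Delta,\Delta')$ is a finite sum of elementary pairs.

**Remarks.** The possible $\Sigma'$ are described in [5]. For a reducible $\Sigma$ the Lt factorizes, and the theorem applies to each irreducible block.

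For the proof we need some notation and three lemmas. Assume $(\Sigma,\Delta)\sim(\Sigma',\Delta')$. We regard the entries $\mathbf a_{ij}$ of $\Sigma_T+\varepsilon\Delta_T$ as rational functions of the real variables $t_j$. Until further notice all equations are identities in $t$.

No $a_{ij}$ vanishes identically. Indeed, in $\Sigma_T=\Sigma-\Sigma T\Sigma+\dots$ a shortest path from $i$ to $j$ contributes a monomial which occurs only once. For distinct indices put

$$\mathbf a_{ij}=a_{ij}(1+\varepsilon x_{ij}),\qquad\boldsymbol\pi_{ijk}=\mathbf a_{ij}\mathbf a_{jk}\mathbf a_{ki},\qquad[ij|kl]=x_{ik}-x_{jk}-x_{il}+x_{jl}.$$

The minors of order at most 3 show that $\mathbf a_{ii}$, $|\mathbf a_{ij}|^2$ and $\operatorname{Re}\boldsymbol\pi_{ijk}$ agree with their primed counterparts. In particular $\operatorname{Re}x_{ij}=\operatorname{Re}x_{ij}'$.

We give the triple $ijk$ the colour $0$ if $\pi_{ijk}$ is real, in which case $\pi'_{ijk}=\pi_{ijk}$. Otherwise $\boldsymbol\pi'_{ijk}$ equals $\boldsymbol\pi_{ijk}$ or $\bar{\boldsymbol\pi}_{ijk}$, and the triple gets the colour $+$ or $-$ respectively. These two colours are called "signs".

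For a fixed "root" $l$ put

$$\mathbf u_{ij}=\frac{\mathbf a_{ij}}{\mathbf a_{il}\mathbf a_{lj}}=\frac{\boldsymbol\pi_{ijl}}{|\mathbf a_{il}|^2|\mathbf a_{jl}|^2}.\tag{3.1}$$

Thus $\mathbf u'_{ij}=\mathbf u_{ij}$ if $ijl$ has the colour $+$, and $\mathbf u'_{ij}=\bar{\mathbf u}_{ij}$ if it has the colour $-$. Replacing $t_l$ by $t_l+h$ has the effect

$$\mathbf a_{ij}\mapsto\mathbf a_{ij}-\mathbf s\,\mathbf a_{il}\mathbf a_{lj},\qquad\mathbf u_{ij}\mapsto\frac{\mathbf u_{ij}-\mathbf s}{(1-\mathbf s\,\mathbf a_{ll})^2},\qquad\mathbf s=\frac h{1+h\mathbf a_{ll}}.\tag{3.2}$$

We call $ij|kl$ a "split" if $a_{ik}a_{jl}=a_{il}a_{jk}$ and $a'_{ik}a'_{jl}=a'_{il}a'_{jk}$. With root $l$ this means $u_{ik}=u_{jk}$ and $u'_{ik}=u'_{jk}$. The two pairs can be interchanged, and $[kl|ij]=\overline{[ij|kl]}$.

**Lemma 3.**

(a) Suppose that the four triples in a set of four indices do not all have the same colour. Then the indices form a split $ij|kl$ in which $ijk,ijl$ have one colour and $ikl,jkl$ another.

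(b) Let $ij|kl$ be a split, $\xi=[ij|kl]$, and let $ikl$ have the colour $+$ or $-$. Then $\xi'=\xi$ or $\xi'=\bar\xi$ respectively. If in addition $\xi$ is real, then $\xi=0$.

**Proof.** (a) Suppose that $ijk$ does not have the colour $-$, so that $\pi'_{ijk}=\pi_{ijk}$. By (3.2), the polynomial $(u_{ij}-s)(u_{jk}-s)(u_{ki}-s)$ agrees with its primed counterpart. The factors of colour $0$ or $+$ cancel. The remaining roots are non-real and form a list invariant under conjugation. So there are none, or they are a conjugate pair, say $u_{jk}=\bar u_{ki}=u_{ik}$. In the latter case $ij|kl$ is a split.

Conjugating $(\Sigma',\Delta')$ interchanges the signs. Hence a sign which occurs, but not four times, occurs exactly twice and yields a split. This proves (a).

(b) The triples $ikl$ and $jkl$ have the same colour, and $\mathbf u_{ik}/\mathbf u_{jk}=1+\varepsilon\xi$. This gives the first assertion. Under (3.2), $\xi$ is multiplied by $u_{ik}/(u_{ik}-s)$, which is not real for $s\ne0$. This gives the second one. □

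**Lemma 4.** Let $R$ be a set of at least three indices on which the submatrices of $(a_{ij})$ and $(a'_{ij})$ have no common proper cut. Suppose that the triples in $R$ do not all have the same colour. Fix any root $l\in R$, and give each edge $ij$ of the complete graph on $R\setminus\{l\}$ the colour of $ijl$.

Then only the colours $+$ and $-$ occur in $R$, and each of them forms a connected spanning subgraph. Moreover, all the $\mathbf u_{ij}$ and $\mathbf u'_{ij}$ belong to a single pair $\{\boldsymbol\zeta,\bar{\boldsymbol\zeta}\}$.

**Proof.** Lemma 3(a) gives the following rule:

$(*)$ In a triangle which is not monochromatic, two edges $ik,jk$ have the same colour, and $u_{ik}=u_{jk}$, $u'_{ik}=u'_{jk}$. The triple $ijk$ has the colour of $ij$.

The triple of a monochromatic triangle has the colour of its edges. So every colour in $R$ occurs on an edge.

For a vertex set $C$, call $k\notin C$ "good" if $u_{ik}$ and $u'_{ik}$ do not depend on $i\in C$. If $2\le|C|\le|R|-2$, not all outside vertices can be good, since $C$ would then be a common proper cut. For a connected component $C$ of one colour, all outside vertices are good by $(*)$. Hence each occurring colour is connected and spanning.

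A "module" is a set $C$ such that every $k\notin C$ is joined to $C$ in a single colour $\gamma(k)$. Suppose that $C$ is maximal among the modules with $2\le|C|\le|R|-2$. For $k,n\notin C$, the rule $(*)$ shows:

- If $\gamma(k)\ne\gamma(n)$, then $kn$ has one of these two colours, and the corresponding endpoint is good.
- If $\gamma(k)=\gamma(n)$ and $kn$ has another colour, then both or neither of $k,n$ are good.

At least two colours leave $C$, so a good vertex exists. If $k$ is good and $n$ is not, then $kn$ has the colour $\gamma(k)$. Adding to $C$ all vertices which are not good therefore gives another such module. By maximality all outside vertices are good, which is impossible. So all modules are trivial.

We now use three classical theorems.

1. A complete graph without three-coloured triangles has a partition into at least two modules with at most two colours between them (Gallai [7], see [9]).
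2. In a graph with only trivial modules, any two edges are linked by a chain of edges in which consecutive members have the form $ik,jk$, with $ij$ not an edge [7].
3. A graph with more than one vertex which is connected and has a connected complement contains an induced path on four vertices [16].

By the first theorem there are exactly two colours. By the second one and $(*)$, the $u_{ij}$ of the two colours lie in pairs $\{\zeta_1,\bar\zeta_1\}$ and $\{\zeta_2,\bar\zeta_2\}$. By the third one we can name four vertices so that $12,23,34$ have the first colour and $13,14,24$ the second.

The triples $123,234$ then have the second colour and $124,134$ the first. So $23|14$ is a split, and (3.2) gives

$$(u_{21}-s)(u_{34}-s)=(u_{24}-s)(u_{31}-s).\tag{3.3}$$

Comparing coefficients yields $\operatorname{Re}\zeta_1=\operatorname{Re}\zeta_2$ and $|\zeta_1|^2=|\zeta_2|^2$. The two pairs therefore coincide, and neither colour can be $0$.

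Now every split used above has one sign at each end. Lemma 3(b) gives $\xi'=\xi=\bar\xi$ and then $\xi=0$. Hence the equations in $(*)$ and (3.3) also hold for the bold quantities, and the same argument gives the last assertion. □

Next we construct a tree. By (2.5), $\Sigma$ and $(a_{ij})$ have the same cuts. Choose a maximal family $\mathcal F$ of common cuts of $\Sigma,\Sigma'$ contained in $\{1,\dots,p-1\}$, any two of which are nested or disjoint. Inclusion makes $\mathcal F$ a tree, and we attach $p$ as a further leaf to its top. The two sets of leaves separated by an edge are called "branches". They are common cuts.

At an inner node choose one index from each branch. By (2.3), a common proper cut of the resulting submatrices would lift to a common cut enlarging $\mathcal F$. Hence either the triples of these indices all have the same colour, or lemma 4 applies. In the latter case the node is called "mixed". By (3.1) the colours do not depend on the chosen indices. A node "carries" the signs which occur among them.

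**Lemma 5.** Let the paths in the tree from $i$ to $j$ and from $k$ to $l$ be disjoint, and let $\mathcal P$ be the path of inner nodes connecting them, including both ends. Put $\xi=[ij|kl]$. If $\mathcal P$ carries $+$, then $\xi'=\xi$. If it carries $-$, then $\xi'=\bar\xi$. If it carries both signs, then $\xi=\xi'=0$.

**Proof.** Let $N\in\mathcal P$ carry a given sign. After interchanging the pairs if necessary, $i$ and $j$ lie in the same branch at $N$. There are leaves $k=k_0,k_1,\dots,k_n=l$ outside this branch such that consecutive ones lie in different branches at $N$ and every triple $ik_{q-1}k_q$ has the given sign. For a mixed node this is the connectedness in lemma 4, and otherwise it is obvious. Now

$$\xi=\sum_{q=1}^n[ij|k_{q-1}k_q],$$

and lemma 3(b) gives the first two assertions.

If both signs occur, take for $N$ the sign-carrying node farthest from $i,j$, again interchanging the pairs if necessary. Then the connecting path of each summand carries both signs. So each summand is real, and it vanishes by lemma 3(b). □

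**Proof of Theorem 1.** Sufficiency follows from lemma 2 and the linearity of (2.1) in $\Delta$.

For necessity, fix a small $T\ge0$ at which all $a_{ij}$ are non-zero and the numbers $\zeta$ of the mixed nodes, taken with root $p$, are non-real. By lemmas 1 and 2 it suffices to show that $(\Delta_T,\Delta'_T)$ lies in the span $\mathcal E$ of the elementary pairs for $\Sigma_T,\Sigma_T'$. The two members of any pair considered have equal diagonals, and $(e_je_j^T,e_je_j^T)$ is elementary. So we can ignore the diagonals and describe pairs by their relative entries $(x,x')$.

Let $C_1,C_2$ be disjoint branches, and let $\mathcal P$ be the path of inner nodes between them, which is empty if $C_2=C_1^c$. Consider the pair

$$x=\kappa,\quad x'=\kappa'\quad\text{on }C_1\times C_2,\tag{3.4}$$

with the conjugate values on $C_2\times C_1$ and zeros elsewhere. Take the factorization over $C_1$, $C_2$ and the other branches leaving $\mathcal P$. The off-diagonal entries of $B$ and $B'$ can be taken as the entries $a_{ij}$ and $a'_{ij}$ at representatives of these branches.

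If $\mathcal P$ does not carry $-$, then $B$ and $B'$ have the same moduli and the same triple products. Making their first rows positive by a change of phases then gives $B'=B$. If $\mathcal P$ does not carry $+$, we get $B'=\bar B$ in the same way. Choosing $K$ with $K_{12}=\bar K_{21}=\kappa b_{12}$ and no other entries, we see that (3.4) lies in $\mathcal E$ in each of the following cases:

- $\kappa'=\kappa$, and $\mathcal P$ does not carry $-$;
- $\kappa'=\bar\kappa$, and $\mathcal P$ does not carry $+$;
- $\operatorname{Re}\kappa'=\operatorname{Re}\kappa$, and $\mathcal P$ carries no sign (a sum of the first two cases).

For each $i<p$, subtract the pair (3.4) with $C_1=\{i\}$, $C_2=C_1^c$, $\kappa=x_{ip}$ and $\kappa'=x'_{ip}$. There remains the pair $(y,y')$ with

$$y_{ij}=x_{ij}-x_{ip}-x_{pj}\quad(i,j<p)$$

and zeros in the last row and column. With root $p$ we have $\mathbf u_{ij}=u_{ij}(1+\varepsilon y_{ij})$.

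Let $U_1,U_2$ be different children of a node $N$. For $C\in\mathcal F$ with $C\subseteq U_a$, let $\rho(C)=\min C$. Let $\rho^+(C)$ be the minimum of the parent of $C$ if $C\ne U_a$, and put $\rho^+(U_a)=p$. Telescoping in both indices gives

$$y|_{U_1\times U_2}=\sum_{C_1\subseteq U_1,\ C_2\subseteq U_2}\kappa(C_1,C_2)\,1_{C_1\times C_2}.$$

Here $\kappa(U_1,U_2)=y_{\rho(U_1)\rho(U_2)}$. Terms with $\rho(C_a)=\rho^+(C_a)$ vanish, and every other coefficient is

$$\kappa(C_1,C_2)=[\rho(C_1)\,\rho^+(C_1)\,|\,\rho(C_2)\,\rho^+(C_2)].$$

The same formulas hold for $y'$. The connecting path of these four leaves is the path between $C_1$ and $C_2$. By lemma 5, every term with $(C_1,C_2)\ne(U_1,U_2)$ vanishes or lies in $\mathcal E$. If $N$ is not mixed, the term $(U_1,U_2)$ also lies in $\mathcal E$, by (3.1).

Finally, let $N$ be mixed. Since $\zeta$ is not real, $\boldsymbol\zeta=\zeta+\varepsilon(\beta\zeta+\gamma)$ with real $\beta,\gamma$. By lemma 4, the remaining terms at $N$ add up to

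$$x_{ij}=\beta+\gamma/u_{ij},\qquad x'_{ij}=\beta+\gamma/u'_{ij}$$

for $i,j$ in different children $U$ of $N$, and to zero elsewhere.

Let $\chi_S$ be the indicator of the index pairs separated by $S$. The coefficient of $\beta$ is $\frac12(\sum_U\chi_U-\chi_N)$ in both members, so it lies in $\mathcal E$. The coefficient of $\gamma$ corresponds to the matrix $w_Nw_N^*-\sum_Uw_Uw_U^*$ and its primed counterpart, where $w_S=(a_{ip})_{i\in S}$. Each pair $(w_Sw_S^*,w'_Sw_S'^*)$ is elementary for the partition $(S,S^c)$. □

## 4. Some Special Cases

For fixed $\Sigma$ let $\mathcal N(\Sigma)$ be the space of Hermitian matrices $E$ with $(\Sigma,E)\sim(\Sigma,0)$. The distribution determines $\Delta$ exactly modulo this space.

**Corollary 1.** For irreducible $\Sigma$, the space $\mathcal N(\Sigma)$ is spanned by the matrices $WKW^*$, where (2.3) is a factorization with real $B$ and $K$ is Hermitian and purely imaginary. Moreover,

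$$\dim\mathcal N(\Sigma)=p-1+\sum\binom{m-1}2.\tag{4.1}$$

The sum extends over the maximal connected sets of sign-free inner nodes in the tree for $\Sigma'=\Sigma$, and $m$ is the number of edges leaving such a set.

**Proof.** For the given matrices $E$ the pair $(E,-E)$ is elementary, so $E\in\mathcal N(\Sigma)$. Conversely, apply the preceding proof with $\Sigma'=\Sigma$ and $x'=0$. Only terms (3.4) with imaginary $\kappa$ and a sign-free path survive. They have the stated form, which is preserved by tilting according to (2.5).

Terms with an empty path span $\mathcal G(\Sigma_T)$. A maximal sign-free set contributes all $x$ which equal $\mathrm i\theta_{ab}$ between its branches $S_a,S_b$, where $(\theta_{ab})$ is real and skew-symmetric. On imaginary $x$, the map $x\mapsto(x_{ij}+x_{jk}+x_{ki})$ has the kernel $\mathcal G(\Sigma_T)$. It sends this contribution onto a space of dimension $\binom{m-1}2$, supported on the triples whose paths meet in the given set. These supports are disjoint for different sets. □

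**Remark.** $\mathcal N(\Sigma)$ is the kernel of the derivative of the principal minors at $\Sigma$. Thus corollary 1 also extends the result of [4] on the null space of the Fisher information to determinantal processes with an irreducible positive definite Hermitian kernel.

**Corollary 2.** Let $\Sigma$ be irreducible and $(\Sigma,\Delta)\sim(\Sigma',\Delta')$.

(a) If $\Sigma$ is real, then after a trivial transformation $\Sigma'=\Sigma$ and $\operatorname{Re}\Delta'=\operatorname{Re}\Delta$.

(b) If $\Sigma$ has no proper cut and is not essentially real, then after a trivial transformation $\Sigma'=\Sigma$ and $\Delta'-\Delta\in\mathcal G(\Sigma)$.

(c) For any irreducible $\Sigma$ there are finitely many proper subspaces such that, for $\Delta$ outside them, $\Sigma'=\Sigma$ after a trivial transformation. This applies to $\Delta=MM^*$ for almost all $(p\times\nu)$-matrices $M$, $\nu\ge1$.

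**Proof.** If at most one sign occurs, then $\Sigma_T'$ has the same triple products as $\Sigma_T$ or $\bar\Sigma_T$. Hence $\Sigma'=\Sigma$ after a trivial transformation.

In (a) no sign occurs, and by (4.1) $\mathcal N(\Sigma)$ consists exactly of the imaginary Hermitian matrices.

In (b) there is only one triple if $p=3$. For $p\ge4$, Loewy's theorem [12] states that an irreducible matrix without proper cuts is determined by its principal minors up to diagonal similarity and transposition. The similarity can be taken unitary because $|\sigma'_{jk}|=|\sigma_{jk}|$. The tree has a single inner node, which carries a sign, so $\mathcal N(\Sigma)=\mathcal G(\Sigma)$.

For (c), suppose that both signs occur. By lemma 5, or by the proof of lemma 4, some $[ij|kl]$ vanishes identically. This is a non-trivial linear condition on $\Delta$. It cannot hold for all $MM^*$, since these matrices span the Hermitian matrices. □

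So a generic non-centrality removes all non-trivial ambiguities of $\Sigma$. In the central case there can be many. For example, if $\Sigma$ has a constant diagonal and a constant non-real entry above it, every permutation of the indices preserves the principal minors.

## 5. The Rank of the Non-Centrality Matrix

The rank of $\Delta$ can change from 1 to $p$ without any change of the distribution. Let

$$\sigma_{jj}=4,\qquad\sigma_{jk}=\frac{\mathrm i}{j-k}\quad(j\ne k),\qquad H=\operatorname{diag}(1,\dots,p).$$

Then $\Sigma>0$ by Hilbert's inequality. With $\mathbf 1=(1,\dots,1)^T$ we have $\mathrm i[H,\Sigma]=I-\mathbf 1\mathbf 1^T$, the commutator relation of the Calogero system [11]. Hence

$$\hat g(t;\alpha,\Sigma,\mathbf 1\mathbf 1^T)=\hat g(t;\alpha,\Sigma,I).\tag{5.1}$$

A known bound for the rank, such as the number $\nu$ of Gaussian columns, can restore identifiability.

**Theorem 2.** Let $p\ge3$ and $1\le r\le p$.

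(a) Let $r\le p-\sqrt p$, and let $\Delta\ge0$ have rank at most $r$. For almost every $\Sigma>0$, each pair $(\Sigma',\Delta')\sim(\Sigma,\Delta)$ with $\Delta'\ge0$ of rank at most $r$ is a trivial transform of $(\Sigma,\Delta)$.

(b) Let $r>p-\sqrt p$, and let $\Sigma>0$ be irreducible. For almost every $\Delta\ge0$ of rank $r$ there is a different $\Delta'\ge0$ of rank $r$ with $(\Sigma,\Delta')\sim(\Sigma,\Delta)$.

**Remarks.** Unless $\Sigma$ is essentially real, the pairs in (b) are not trivial transforms of each other. The dimension count for (a) is in the spirit of the generic identification theorem of factor analysis [2].

**Proof.** Put $c=p-r$.

(a) Corollary 2(b) applies to almost every $\Sigma$. So it suffices to show that the $\Sigma$ which satisfy $\Delta'-\Delta=\mathrm i[H,\Sigma]$, for some admissible $\Delta'$ and some non-scalar $H$, form a null set.

Let $H$ be constant on blocks of sizes $n_1,\dots,n_m$, with $m\ge2$ different values. Then $\Delta'$ and $\Delta$ have the same diagonal blocks. Write these as $L_aL_a^*$, where $L_a$ has $r_a=\min(n_a,r)$ columns. Then $\Delta'=M'M'^*$, where $M'$ consists of blocks $L_aU_a$, and $U_a$ is an $(r_a\times r)$-matrix with orthonormal rows. The matrix $U_a$ ranges over a manifold of dimension

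$$2rr_a-r_a^2=2rn_a-n_a^2+(n_a-r)_+^2.$$

Multiplying all $U_a$ by a common unitary matrix does not change $\Delta'$. This action is free on a dense open set, because $\sum r_a\ge r$. It therefore removes $r^2$ dimensions.

The off-diagonal blocks of $\Sigma$ are determined by $\Delta'$ and $m-1$ differences of the values of $H$. The diagonal blocks contribute $\sum n_a^2$ dimensions. So the exceptional $\Sigma$ form a semialgebraic set of dimension at most

$$p^2-c^2+(m-1)+\sum_a(n_a-r)_+^2.\tag{5.2}$$

Let $d=\sum_a(n_a-r)_+$. If $d=0$, we use $m-1<p\le c^2$. If $d\ge1$, then $d\le c-(m-1)$, and

$$(m-1)+d^2<(m-1+d)^2\le c^2.$$

In both cases (5.2) is less than $p^2$.

(b) The case $c=0$ is clear from (1.2). Otherwise $1\le c^2\le p-1$. Let $P$ be the quotient map of the Hermitian matrices by a $c^2$-dimensional subspace of $\mathcal G(\Sigma)$. The matrices $\Delta\ge0$ of rank $r$ form a connected analytic manifold $\mathcal M$. Its dimension $p^2-c^2$ equals that of the quotient space.

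If the Jacobian of $P|_{\mathcal M}$ vanishes identically, then by the constant rank theorem almost every point lies on a fibre of positive dimension, and we are done. Otherwise, preimages of null sets are null sets in $\mathcal M$.

The trace factors through $P$, so $P$ is proper on the cone $\{\Delta\ge0\}$. The image of the matrices in this cone of rank less than $r$ is closed and semialgebraic, with codimension at least $2c+1\ge3$. Its complement is therefore connected, and $P|_{\mathcal M}$ is proper over this complement. The degree modulo 2 is zero, since no point with negative trace is attained. By Sard's theorem almost every $\Delta\in\mathcal M$ lies in a fibre with an even number of points. □

For $\nu=1$, the multivariate Rice distribution, the exceptional mean vectors can be listed.

**Theorem 3.** Let $\Sigma>0$ be irreducible, without proper cuts and not essentially real. Suppose that $\mu\mu^*\ne\mu'\mu'^*$. Then $(\Sigma,\mu\mu^*)\sim(\Sigma,\mu'\mu'^*)$ if and only if, up to factors of modulus 1,

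$$\mu=ae_j+b\Sigma e_j,\qquad\mu'=\bar ae_j+\bar b\Sigma e_j\tag{5.3}$$

for some index $j$ and some $a,b\in\mathbb C$.

**Proof.** For the vectors (5.3), $\mu'\mu'^*-\mu\mu^*$ is a real multiple of $\mathrm i[e_je_j^T,\Sigma]$.

Conversely, $\mu'\mu'^*-\mu\mu^*=\mathrm i[H,\Sigma]$, since $\mathcal N(\Sigma)=\mathcal G(\Sigma)$. On each block where $H$ has the constant value $h_q$, we get $\mu'_q=e^{\mathrm i\varphi_q}\mu_q$. With $w_q=e^{\mathrm i\varphi_q/2}\mu_q$, the off-diagonal blocks of $\Sigma$ are

$$\frac{2\sin((\varphi_q-\varphi_n)/2)}{h_q-h_n}\,w_qw_n^*.$$

This is a factorization with real $B$. The assumptions on $\Sigma$ leave only a partition into $\{j\}$ and its complement. After a common change of phase, $w_1$ and $w_2$ are real combinations of $e_j$ and $\Sigma e_j$. Since $\mu=\sum e^{-\mathrm i\varphi_q/2}w_q$ and $\mu'=\sum e^{\mathrm i\varphi_q/2}w_q$, formula (5.3) follows. □

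## 6. Existence below the Bound for the Complex Wishart Matrix

**Theorem 4.** If $\alpha\ge p-\sqrt p$, then (1.1) is the Lt of a probability distribution on $[0,\infty)^p$ for all Hermitian $\Sigma\ge0$ and $\Delta\ge0$.

The proof is a minimum principle for the backward equation of the Wishart process, whose connection with the existence problem is used in [8]. The gain over the bound $p-1$ comes from (1.2).

**Proof.** For $n\in\mathbb N_0^p$ with $N=\sum n_j\ge1$, let

$$f(\Sigma,\Delta)=(-\partial_t)^n\hat g(t;\alpha,\Sigma,\Delta)\big|_{t=0}.$$

This is a real homogeneous polynomial of degree $N$. By (2.2) and the multivariate Bernstein theorem, it suffices to prove $f\ge0$ for all $\Sigma,\Delta\ge0$.

We use induction on $p$, the univariate case being classical for all $\alpha>0$. For a reducible $\Sigma$ the Lt factorizes, and $p-\sqrt p$ increases with $p$. So we may assume that $f\ge0$ whenever $\Sigma$ is reducible.

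For a polynomial $h(\Sigma,\Delta)$, define the Hermitian gradient $\Gamma_h$ and the quadratic form $q_h$ by

$$h(\Sigma,\Delta+\tau E)=h(\Sigma,\Delta)+\tau\operatorname{tr}(\Gamma_hE)+\tau^2q_h(E)+O(\tau^3).$$

Let $A$ be a $(p\times m)$-matrix, $S=AA^*$ and $M=\Delta^{1/2}$. For $(m\times p)$-matrices $Z$ put $E_Z=AZM+MZ^*A^*$, and define

$$\mathcal L_Ah=\alpha\operatorname{tr}(\Gamma_hS)+\mathbb E\,q_h(E_Z),$$

where $Z$ has independent circular complex Gaussian entries of variance 1.

For Hermitian $\Psi$ we have $\frac12\mathbb E(\operatorname{tr}\Psi E_Z)^2=\operatorname{tr}(\Psi S\Psi\Delta)$. Let $\partial_S$ be the derivative with respect to $\Sigma$ in the direction $S$. With $\Psi=T(I+\Sigma T)^{-1}$ we find

$$\partial_S\hat g=\big(-\alpha\operatorname{tr}(\Psi S)+\operatorname{tr}(\Psi S\Psi\Delta)\big)\hat g=\mathcal L_A\hat g.$$

Hence $\partial_Sf=\mathcal L_Af$.

Put $\ell=(\alpha+N)\operatorname{tr}\Sigma+\operatorname{tr}\Delta$. Since $\operatorname{tr}(S\Delta)\le\ell\operatorname{tr}S$, we get

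$$(\partial_S-\mathcal L_A)\ell^N\ge N\ell^{N-1}\operatorname{tr}S.\tag{6.1}$$

Suppose that $f$ takes a negative value. By homogeneity and compactness there is an $\eta>0$ such that $h=f+\eta\ell^N$ is non-negative for all $\Sigma,\Delta\ge0$ and vanishes at some point $(\Sigma,\Delta)\ne0$. From now on we work at this point. There $f<0$, so $\Sigma$ is irreducible.

If $A\ne0$ has its columns in the range of $\Sigma$, then $\Sigma\pm\tau S\ge0$ for small $\tau$. So $\partial_Sh=0$, and (6.1) gives

$$\mathcal L_Ah<0.\tag{6.2}$$

Minimality with respect to $\Delta$ gives $\Gamma_h\ge0$ and $\Gamma_hM=0$. Along the curve $(M+\tau AZ)(M+\tau AZ)^*$ it also gives

$$q_h(E_Z)\ge-\operatorname{tr}(Z^*A^*\Gamma_hAZ).\tag{6.3}$$

If $\Gamma_h$ annihilated a non-zero vector in the range of $\Sigma$, we could take this vector for $A$, and (6.3) would contradict (6.2). Therefore the range of $\Sigma$ has a basis $A$ with $A^*\Gamma_hA=I_m$, where $m=\operatorname{rank}\Sigma$. By (6.3), all eigenvalues of the real quadratic form $Z\mapsto q_h(E_Z)$ are then at least $-1$.

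It remains to bound the rank of this form. The matrices $AY^*+YA^*$ form a space of dimension $2pm-m^2$. The functional $E\mapsto\operatorname{tr}(\Gamma_hE)$ does not vanish on this space, so its kernel $\mathcal T$ there has dimension $2pm-m^2-1$. All $E_Z$ lie in $\mathcal T$, since $\Gamma_hM=0$.

By (1.2), $h(\Sigma,\cdot)$ is invariant under translations by $\mathcal G(\Sigma)$. Hence $\mathcal G(\Sigma)\subseteq\mathcal T$, and $q_h$ descends to $\mathcal T/\mathcal G(\Sigma)$. As $\dim\mathcal G(\Sigma)=p-1$, the rank is at most $2pm-m^2-p$.

Each real coordinate of $Z$ has variance $\frac12$. Consequently

$$\mathcal L_Ah\ \ge\ \alpha m-\tfrac12(2pm-m^2-p)\ =\ m\Big(\alpha-p+\tfrac12\big(m+\tfrac pm\big)\Big)\ \ge\ m(\alpha-p+\sqrt p)\ \ge\ 0.$$

This contradicts (6.2). □

**Remarks.** For $p\ge4$ the theorem includes the integer value $\alpha=p-2$ with $\Delta$ of full rank, for which no Wishart matrix exists. In contrast to the bound in theorem 2, the bound in theorem 4 is not claimed to be optimal. For real $\Sigma$ only $\operatorname{Re}\Delta$ enters (1.1), so $2\alpha\ge p-1$ suffices. Whether this condition suffices for all Hermitian $\Sigma$ is left open.
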